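# Poisoning Streaming Anomaly Detection Using Only Accepted Points

Claude

*Autonomous unpublished manuscript*

## Abstract

A streaming subspace detector flags points whose distance from a rank-$k$ principal subspace exceeds a threshold $\zeta$, and retrains on the remaining points. We ask how hard it is to make such a detector accept a chosen anomaly, given that every poisoning point must itself be accepted. For centroid detectors that keep their whole history, the cost is known to be exponential in $1/\zeta$. We show that this protection extends to subspaces only when $k=1$. For every $k\ge2$ the cost is $(\Gamma+o(1))/\zeta^2$, and we determine $\Gamma$ exactly. Quadratic cost is also achieved by an attack that never observes the model and works against Frequent Directions sketches. When the adversary shares the stream with normalized Gaussian traffic of large effective rank, we find a sharp critical ratio of poisoned to normal points. It is asymptotic to $c_*\sqrt{\lambda}$, where $\lambda$ is the variance share of the weakest normal direction and $c_*\approx0.371$, however small $\zeta$ is.

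## 1 Introduction

Detectors for intrusion and fraud are retrained on the traffic they monitor, and some of that traffic comes from the people they are meant to catch. A natural precaution is to retrain only on points judged normal. The streaming detector of Huang and Kasiviswanathan [5] does this. It keeps the top-$k$ singular subspace of all accepted points, exactly or through a sketch, and accepts a new unit vector if it lies within distance $\zeta$ of that subspace.

Existing guarantees [5, 13] compare sketched and exact scores on a given sequence of points. They leave out the feedback by which the subspace selects its own training data. In this paper, we study how much protection this feedback gives. *How many points, and what share of the traffic, does an adversary need in order to make a chosen anomaly look normal?*

**Our Contributions.** We prove matching upper and lower bounds for both quantities.

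1. **Number of points.** For $k=1$, a target at angle $\theta$ from the initial subspace costs $\exp((\theta+o(1))/\zeta)$ points. For $k\ge2$ it costs $(\Gamma+o(1))/\zeta^2$, with $\Gamma$ explicit (Theorem 8).
2. **Sketches.** For $k\geq2$, an adversary who knows one accepted point and the training size $n$ succeeds with $O(n/\zeta^2)$ points against Frequent Directions. With an extra logarithmic factor, it succeeds against every detector that has a relative-error low-rank guarantee (Theorem 9).
3. **Full replacement.** For $k\geq2$, moving the exact detector to a subspace that shares no direction with the original costs $\Theta(\zeta^{-4})$ (Corollary 10).
4. **A safeguard.** If the eigengap must stay above a fraction $\mu$ of the trace, the cost becomes exponential in $\sqrt\mu/\zeta$. This exponent has the right order (Theorem 11).
5. **Share of the traffic.** Below the ratio $c_*\sqrt\lambda$, no adaptive adversary ever moves the subspace by more than $\zeta/\sqrt\lambda$. Above it, a nonadaptive adversary gets an orthogonal target accepted in $O(\zeta^{-2})$ timesteps, even when the normal data is noiseless (Theorem 16).

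## 2 Related Work

The closest results concern centroid detectors. Nelson and Joseph [11] showed that moving the mean of all accepted points by $D$ acceptance radii takes exponentially many points in $D$. Kloft and Laskov [7] give this bound as $n(e^D-1)$. They also show that finite windows reduce the cost to linear, and they analyze adversaries who control only part of the traffic. Our rank-one lower bound adapts their harmonic-sum argument. Our results for $k\ge2$ show that a subspace detector loses the exponential protection even though it keeps its whole history.

Rubinstein et al. [12] demonstrated gradual "boiling frog" attacks on PCA detectors experimentally. Li, Lai and Cui [8] optimize a single energy-bounded modification of a PCA input. Wang, Jha and Chaudhuri [15] find fast and slow poisoning regimes for filtered online classifiers. Diakonikolas et al. [3] design streaming algorithms for outlier-robust PCA. We know of no earlier bounds on the poisoning cost or critical ratio of self-filtering PCA.

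We borrow several ideas. Lemma 4 is the be-the-leader argument [6]. Suya et al. [14] used follow-the-leader and excess training loss to bound the cost of poisoning convex models without a self-trained filter. The potential in Section 5 is a surrogate loss of the kind used in online dictionary learning [10], with an added term for the adversary's unspent budget.

## 3 Preliminaries

**Notation.** Datapoints are unit vectors in $\mathbf R^m$. We fix $1\le k<m$ and $0<\zeta\le1/2$. For a subspace $U$ with orthogonal projector $P_U$, the *score* of $\mathbf y$ is $a(\mathbf y,U)=\|(I-P_U)\mathbf y\|$. For subspaces of equal dimension, let
$$\mathrm{dist}(U,W)=\|P_U-P_W\|=\|(I-P_U)P_W\|.$$
The scores of a point under $U$ and $W$ differ by at most $\mathrm{dist}(U,W)$. Eigenvalues $\lambda_i(\cdot)$ are listed in non-increasing order, and $\mathrm{gap}(A)=\lambda_k(A)-\lambda_{k+1}(A)$.

**The Detector.** At time $0$ the detector receives $n$ training points. At time $t\ge1$ it receives a batch, accepts the points with $a(\mathbf y,U_{t-1})\le\zeta$, and then computes a $k$-dimensional subspace $U_t$. The accepted points form the $n_t$ columns of $Y_t$, and $Y_0$ is the training set. Put
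$$N_t=\sum_{s=1}^t n_s,\qquad A_t=\sum_{s=0}^tY_sY_s^\top,$$
$$\mathrm{cost}_t(W)=\mathrm{tr}((I-P_W)A_t),\qquad \mathrm{tail}_t=\min_{\dim W=k}\mathrm{cost}_t(W).$$

The detector GLOBAL takes $U_t$ to be a top-$k$ eigenspace of $A_t$, with ties broken arbitrarily. The detector SKETCH uses a top-$k$ eigenspace of the Frequent Directions [9] matrix $B_t$, with sketch size $\ell>k$. This matrix is obtained from $B_{t-1}+Y_tY_t^\top$ by subtracting its $\ell$th eigenvalue from every eigenvalue and truncating at zero, starting from $B_{-1}=0$.

We use two known results.

**Theorem 1** ([4]; for batches, [5, Lemmas 15 and 16]). $\|A_t-B_t\|\le\mathrm{tail}_t/(\ell-k)$.

**Theorem 2** (Special case of [1]). *Let $g,g_1,g_2,\dots$ be independent standard Gaussians, and let $p_i\ge0$ be finitely many weights with sum $1$. Then $\Pr(\sum_i p_ig_i^2>u)\le\Pr(g^2>u)$ for all $u>2$.*

The next two claims are standard perturbation bounds in the style of [2].

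**Claim 3.** *If $U$ is a top-$k$ eigenspace of $A\succeq0$ and $\dim W=k$, then $\mathrm{tr}(A(P_U-P_W))\ge\mathrm{gap}(A)\,\mathrm{dist}(U,W)^2$.*

*Proof.* The left side is at least $\lambda_k(A)\,\mathrm{tr}(P_U(I-P_W))-\lambda_{k+1}(A)\,\mathrm{tr}((I-P_U)P_W)$. Both traces equal $\|(I-P_U)P_W\|_F^2$. □

**Claim 3′.** *Let $B,G\succeq0$ with $\mathrm{rank}(G)\le k$ and $\|B-G\|\le\beta$. Let $U$ be a top-$k$ eigenspace of $B$. If a unit vector $\mathbf x$ lies in the span of eigenvectors of $G$ with eigenvalues at least $h>0$, then $a(\mathbf x,U)\le2\beta/h$.*

*Proof.* Write $\mathbf x=G\mathbf x'$ with $\|\mathbf x'\|\le1/h$. By Weyl's inequality, $\|(I-P_U)B\|=\lambda_{k+1}(B)\le\beta$. Hence $\|(I-P_U)G\|\le2\beta$. □

## 4 Poisoning with Full Control of the Stream

**Poisoning Task.** In this section the adversary chooses every batch after training, including its size. For a set of target points, let $T_\zeta(\cdot)$ be the least $N_t$ with which the adversary can make every target have score at most $\zeta$ under $U_t$. The detector is GLOBAL unless stated otherwise. We assume $\gamma=\mathrm{gap}(A_0)>0$ and write $\mathrm{ex}(W)=\mathrm{cost}_0(W)-\mathrm{tail}_0$.

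**Our Attack Framework.** Let $\mathbf c$ be an accepted direction, called the *carrier*, and let $\mathbf w\perp\mathbf c$ be a unit vector. The pair of points
$$\sqrt{1-b^2}\,\mathbf c\pm b\,\mathbf w \tag{1}$$
has scores at most $a(\mathbf c,U)+b\,a(\mathbf w,U)$. It adds $2(1-b^2)\mathbf c\mathbf c^\top+2b^2\mathbf w\mathbf w^\top$ to $A_t$.

When $k\ge2$, the carrier absorbs most of the added weight, while $\mathbf w$ competes with a different direction whose weight stays fixed. When $k=1$, the carrier is itself the direction that must be displaced.

### 4.1 Global Algorithm

**Lemma 4.** *For $s\le t$ we have $\mathrm{tail}_t\le\mathrm{tail}_s+\zeta^2(N_t-N_s)$. Equivalently,*
$$\mathrm{cost}_s(U_t)-\mathrm{tail}_s+\sum_{\mathbf y\in Y_{s+1},\dots,Y_t}a(\mathbf y,U_t)^2\le\zeta^2(N_t-N_s). \tag{2}$$
*The $i$th point accepted after training satisfies $a(\mathbf y,U_0)\le\zeta+\zeta\sqrt{i/\gamma}$.*

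*Proof.* Sum the inequalities $\mathrm{tail}_t\le\mathrm{cost}_t(U_{t-1})\le\mathrm{tail}_{t-1}+\zeta^2n_t$. By (2) and Claim 3, $\mathrm{dist}(U_t,U_0)\le\zeta\sqrt{N_t/\gamma}$. The $i$th point was tested against some $U_t$ with $N_t<i$, which gives the last statement. □

We first settle rank one. Let $\theta\in(0,\pi/2]$ be the angle between the target $\mathbf v$ and the line $U_0$.

**Lemma 5.** *For $k=1$, both GLOBAL and SKETCH satisfy*
$$T_\zeta(\mathbf v)\ge\gamma\left(e^{(1-2\zeta^2)(\theta-\arcsin\zeta)/\zeta}-1\right).$$

*Proof.* Let $B$ be the detector's matrix at time $t-1$, with top eigenvector $\mathbf u$, and let $B'=B+Y_tY_t^\top$. Then $\lambda_1(B')\ge\lambda_1(B)+(1-\zeta^2)n_t$. The compression $B'_\perp$ of $B'$ to $\mathbf u^\perp$ has norm at most $\lambda_2(B)+\zeta^2n_t$. The shrinking step of SKETCH preserves the gap and the top eigenvector. By induction,
$$\mathrm{gap}(B')\ge\lambda_1(B')-\|B'_\perp\|\ge\gamma_t:=\gamma+(1-2\zeta^2)N_t.$$
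The top eigenvector $\mathbf u'$ of $B'$ satisfies
$$(\lambda_1(B')I-B'_\perp)(I-\mathbf u\mathbf u^\top)\mathbf u'=\langle\mathbf u,\mathbf u'\rangle(I-\mathbf u\mathbf u^\top)Y_tY_t^\top\mathbf u.$$
So the tangent of the angle between the two lines is at most
$$\frac{\zeta n_t}{\gamma_t}\le\frac{\zeta}{1-2\zeta^2}\ln\frac{\gamma_t}{\gamma_{t-1}}.$$
These angles must sum to at least $\theta-\arcsin\zeta$, and the bound follows. □

**Lemma 6.** *For $k=1$, $\limsup_{\zeta\to0}\zeta\ln T_\zeta(\mathbf v)\le\theta$.*

*Proof.* Fix $\epsilon>0$. First submit $\lceil n/\zeta^2\rceil$ copies of the top eigenvector. From then on, Lemma 4 gives $\|A_t-\tau\mathbf u\mathbf u^\top\|=\mathrm{tail}_t\le2\zeta^2\tau$, where $\tau=\mathrm{tr}A_t$ and $\mathbf u$ is the top eigenvector.

At each timestep, submit $\lceil\epsilon\tau\rceil$ copies of the point $\mathbf y$ at angle $\arcsin\zeta$ from $\mathbf u$ on a shortest arc to $\pm\mathbf v$. The top eigenvector of $\tau\mathbf u\mathbf u^\top+\lceil\epsilon\tau\rceil\mathbf y\mathbf y^\top$ lies on this arc, at angle $(1+o(1))\zeta\epsilon/(1+\epsilon)$ from $\mathbf u$. This matrix has gap at least $\tau$. By the Davis–Kahan theorem [2], the true eigenvector therefore differs from it by $O(\zeta^2)$.

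Hence $(1+o(1))\theta(1+\epsilon)/(\epsilon\zeta)$ timesteps suffice. Each multiplies $\tau$ by $1+\epsilon+o(1)$. Letting $\epsilon\to0$ completes the proof. □

For $k\ge2$ and $\mathbf v\notin U_0$, define
$$\Gamma(\mathbf v)=\min\{\mathrm{ex}(W):\ \dim W=k,\ \mathbf v\in W,\ W\cap U_0\ne\{0\}\}.$$
The minimum is over a nonempty compact set, and it is positive by Claim 3. For example, if $A_0$ has rank $k$ and $\mathbf v\perp U_0$, then $\Gamma(\mathbf v)=\lambda_k(A_0)$.

**Lemma 7.** *Let $k\ge2$, $0<\epsilon<1$ and $\xi=(1-\epsilon)\zeta$. Then*
$$T_\zeta(\mathbf v)\le\frac{\Gamma(\mathbf v)}{\xi^2}+\frac{2\|A_0\|}{\epsilon\zeta}+4\ln\frac1\xi+3.$$

*Proof.* Let $W$ attain $\Gamma(\mathbf v)$. Choose orthonormal $\mathbf c,\mathbf w\in W$ with $\mathbf c\in U_0$ and $\mathbf v\in\mathrm{span}(\mathbf c,\mathbf w)$. Submit $\lceil2\|A_0\|/(\epsilon\zeta)\rceil$ copies of $\mathbf c$, and afterwards only pairs (1). Claim 3′ with $G=A_t-A_0$ gives $a(\mathbf c,U_t)\le\epsilon\zeta$ throughout.

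Let $d_j$ be the score of $\mathbf w$ after $j$ pairs. While $d_j>\xi$, submit the pair with $b=\xi/d_j$. Its scores are at most $\epsilon\zeta+\xi=\zeta$, so it is accepted. Evaluating the old cost at the new subspace shows that the pair raises the tail by at least $2b^2d_{j+1}^2$.

All submitted points lie in $W$, so the tail never exceeds $\mathrm{cost}_0(W)=\mathrm{tail}_0+\Gamma(\mathbf v)$. If $d_0,\dots,d_J>\xi$, the inequality $x\ge1+\ln x$ gives
$$\frac{\Gamma(\mathbf v)}{2\xi^2}\ge\sum_{j<J}\frac{d_{j+1}^2}{d_j^2}\ge J+2\ln\frac{d_J}{d_0}\ge J-2\ln\frac1\xi .$$
This bounds the number of pairs. When the process stops, $a(\mathbf v,U_t)\le\epsilon\zeta+\xi=\zeta$. □

**Theorem 8.** *Fix the training set and a target $\mathbf v\notin U_0$. As $\zeta\to0$,*
$$T_\zeta(\mathbf v)=\begin{cases}\exp\big((\theta+o(1))/\zeta\big),&k=1,\\[2pt] (\Gamma(\mathbf v)+o(1))/\zeta^2,&k\ge2.\end{cases}$$

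*Proof.* Lemmas 5 and 6 give the first case. Lemma 7 with $\epsilon=\sqrt\zeta$ gives the upper bound in the second.

For the lower bound, take optimal attacks along a sequence $\zeta\to0$ on which $\zeta^2T_\zeta$ tends to its lower limit $L<\infty$. Passing to a subsequence, the final subspaces converge to some $W\ni\mathbf v$. By (2), $\mathrm{ex}(W)\le L$. Since $W\ne U_0$, we get $L>0$. In particular, $T_\zeta\ge\lceil1/\zeta\rceil$ eventually.

By (2), one of the first $\lceil1/\zeta\rceil$ accepted points has squared score $O(\zeta)$ under the final subspace. By Lemma 4, the same point is within $O(\sqrt\zeta)$ of $U_0$. A limit of these points is a unit vector in $W\cap U_0$. Thus $L\ge\mathrm{ex}(W)\ge\Gamma(\mathbf v)$. □

### 4.2 Sketching Algorithm

The attack of Lemma 7 reads the current subspace. We now remove this need and allow the detector to be approximate. Consider any detector that always satisfies one of the following conditions.

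- **(C)** $U_t$ is a top-$k$ eigenspace of some $B_t\succeq0$ with $\|A_t-B_t\|\le\alpha\,\mathrm{tail}_t$.
- **(R)** $\mathrm{cost}_t(U_t)\le\alpha\,\mathrm{tail}_t$, where $\alpha\ge1$.

GLOBAL satisfies (C) with $\alpha=0$. By Theorem 1, SKETCH satisfies (C) with $\alpha=1$ for every $\ell>k$.

> **Algorithm 1: BLINDPOISON**
>
> **Input:** an orthonormal basis $\mathbf c,\mathbf w_1,\dots,\mathbf w_{j-1}$ of a subspace $W$, with $2\le j\le k$ and $a(\mathbf c,U_0)\le\zeta$, and a bound $\beta\ge\|A_0\|+\alpha n$.
>
> 1. Submit one batch of $\lceil4\beta/\zeta\rceil$ copies of $\mathbf c$.
> 2. For $i=0,\dots,\lceil\log_2(1/\zeta)\rceil$, submit one batch that contains, for each $\mathbf w\in\{\mathbf w_1,\dots,\mathbf w_{j-1}\}$, exactly $\lceil8\beta2^{-i}/\zeta^2\rceil$ copies of the pair (1) with $b=2^{i-1}\zeta$.

**Theorem 9.** *Under (C), Algorithm 1 submits $O(j\beta/\zeta^2)$ points, and all are accepted. At the end, every unit vector of $W$ has score at most $\zeta/2$. Under (R), the same conclusions hold with modified multiplicities and $O(j\alpha n\zeta^{-2}\log(1/\zeta))$ points.*

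*Proof.* All submitted points lie in $W$, so $\mathrm{tail}_t\le n$. As long as all of them are accepted, $G=A_t-A_0$ is diagonal in the given basis.

Under (C) we have $\|B_t-G\|\le\beta$. By Claim 3′, $\mathbf c$ has score at most $\zeta/2$ at all times after step 1. Suppose each $\mathbf w$ has score at most $2^{-i}$ before batch $i$, which is trivial for $i=0$. The points of batch $i$ then have score at most $\zeta/2+2^{-i}b=\zeta$, so they are accepted. They add at least $2^{i+2}\beta$ to the eigenvalue of each $\mathbf w$ in $G$. By Claim 3′, its score drops to at most $2^{-i-1}$, which continues the induction.

At the end $G\succeq(4\beta/\zeta)P_W$, and Claim 3′ gives the stated scores. The number of points is bounded by a geometric sum.

Under (R), use $\lceil4\alpha n/\zeta^2\rceil$ copies of $\mathbf c$, and $\lceil8\alpha n/\zeta^2\rceil$ copies of each pair. In place of Claim 3′, use the fact that $G\succeq h\mathbf x\mathbf x^\top$ implies $h\,a(\mathbf x,U_t)^2\le\mathrm{cost}_t(U_t)\le\alpha n$. Batch $i$ adds at least $4^{i+1}\alpha n$ to each $\mathbf w$, so the same induction applies. It ends with $G\succeq(4\alpha n/\zeta^2)P_W$. □

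To get one target $\mathbf v$ accepted, take $W=\mathrm{span}(\mathbf c,\mathbf v)$. This attack leaves the carrier close to the subspace. Removing every normal direction costs more.

**Corollary 10.** *Let $k\ge2$. Fix the training set and a $k$-dimensional $W\ne U_0$, and take all unit vectors of $W$ as targets. For GLOBAL, as $\zeta\to0$,*
$$T_\zeta(W)=\begin{cases}\Theta(\zeta^{-2}),&W\cap U_0\ne\{0\},\\ \Theta(\zeta^{-4}),&W\cap U_0=\{0\}.\end{cases}$$

*Proof.* Success means $\mathrm{dist}(U_t,W)\le\zeta$, so (2) and Claim 3 give $T_\zeta=\Omega(\zeta^{-2})$. Theorem 9 matches this in the first case.

In the second case, apply Theorem 9 to get one vector $\mathbf c'\in W$ accepted. Then apply it again with carrier $\mathbf c'$, treating the $O(\zeta^{-2})$ points so far as the training set. This uses $O(\zeta^{-4})$ points.

Conversely, compactness gives $\sigma>0$ with $a(\mathbf y,U_0)+a(\mathbf y,W)\ge4\sigma$ for all unit $\mathbf y$. Let $\zeta\le\sigma$. By Lemma 4, the first $\lfloor\gamma\sigma^2/\zeta^2\rfloor$ accepted points are within $2\sigma$ of $U_0$. Their scores under the final subspace are therefore at least $\sigma$. Now (2) gives
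$$\zeta^2T_\zeta\ge\sigma^2\min\{T_\zeta,\lfloor\gamma\sigma^2/\zeta^2\rfloor\}=\Omega(\zeta^{-2}).\qquad\square$$

### 4.3 The Role of the Condition Number

The attacks above make the carrier much heavier than the other principal directions. This is visible in the $k$-condition number $\kappa=(\lambda_1(A_t)/\lambda_k(A_t))^{1/2}$ of [5]. Indeed, if $\mathrm{tail}_0\le\zeta^2n$, then Lemma 4 gives
$$\frac{\mathrm{gap}(A_t)}{\mathrm{tr}A_t}\ge\frac{1-\zeta^2}{k\kappa^2}-\zeta^2.$$
We now determine how much protection comes from raising an alarm when this normalized gap falls below $\mu$.

**Planar Attacks.** Let $\mathbf e_1,\dots,\mathbf e_k,\mathbf v$ be orthonormal, and let $K=\mathrm{span}(\mathbf e_1,\dots,\mathbf e_{k-1})$. Identify $p\,\mathbf e_k+q\,\mathbf v$ with the complex number $\omega=p+iq$. Suppose $A_t$ consists of a block on $K$ and a $2\times2$ block $M$ on this plane, and put
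$$Z=M_{11}-M_{22}+2iM_{12}.$$
The eigenvalues of $M$ differ by $|Z|$, and its top eigenvector is $e^{i\theta}$, where $2\theta=\arg Z$.

For $j<k$, the pair $\omega\pm\sqrt{1-|\omega|^2}\,\mathbf e_j$ preserves the block structure, and each of its points adds $\omega^2$ to $Z$. If $U_t=K\oplus\mathrm{span}(e^{i\theta})$, both points have score $|\mathrm{Im}(\omega e^{-i\theta})|$. In that case a batch raises the smaller eigenvalue of $M$ by at most the sum of its squared scores.

**Theorem 11.** *If $\mathrm{gap}(A_s)\ge\mu\,\mathrm{tr}A_s$ for all $s\le t$, then*
$$\mathrm{dist}(U_t,U_0)\le\frac{\zeta}{\sqrt\mu}\Big(1+2\log_2\frac{n+N_t}{n}\Big).$$
*Conversely, suppose that $A_0$ has rank $k\ge2$, that $\gamma\ge\mu n$, and that $16\zeta^2\le\mu\le1/(2k)$. Then an adversary can reach $\mathrm{dist}(U_t,U_0)\ge1/2$ with $O\big((n/\mu)e^{\pi\sqrt\mu/(3\zeta)}\big)$ points while respecting this gap condition.*

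*Proof.* Group timesteps into epochs by the value of $\lfloor\log_2(\mathrm{tr}A_s/n)\rfloor$. By (2) and Claim 3, the first and last subspaces of an epoch are at distance at most $\zeta/\sqrt\mu$. The same bound holds for a single step between epochs. This follows from Claim 3 applied to $A_{s+1}$, since $\mathrm{cost}_{s+1}(U_s)-\mathrm{tail}_{s+1}\le\zeta^2n_{s+1}$. Summing proves the first statement.

For the converse, let $\mathbf e_1,\dots,\mathbf e_k$ be the top eigenvectors of $A_0$, and let $\psi=\arcsin(\zeta/\sqrt{2\mu})$. At each timestep, submit the planar pair with $\omega=\sqrt{2\mu}\,e^{i(\theta+\psi)}$ once for every $j<k$. All scores equal $\zeta$.

The eigenvalues on $K$ are at least $\mu n+2\mu N_t$, and so is the trace of $M$. The smaller eigenvalue of $M$ is at most $\zeta^2N_t$. Hence the gap condition and the form of $U_t$ persist.

Put $x=4\mu(k-1)\le2\le n$. Each batch adds $xe^{2i(\theta+\psi)}$ to $Z$, so $|Z_t|\le n+xt$. Thus step $t$ increases $\theta$ by at most $\psi$ and by at least
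$$\frac{x\sin2\psi}{2(n+xt)}\ge\frac{\zeta}{2\sqrt\mu}\cdot\frac{x}{n+xt}.$$
Summing gives $\theta_t\ge\frac{\zeta}{2\sqrt\mu}\ln(\mu N_t/n)$. We stop when $\theta_t$ first reaches $\pi/6$. □

## 5 Poisoning with a Share of the Stream

So far, the adversary has supplied every point. We now let normal traffic keep arriving. Accepted normal points pull the subspace back, but the filter rejects most of them once the subspace has moved far enough. The critical ratio is the largest pull that the adversary has to overcome.

**Traffic Model.** Let $\mathbf x\sim N(0,\Sigma)$, where $\Sigma$ has rank $k$, trace $1$ and range $U_*$. Put $\lambda=\lambda_k(\Sigma)$. A *normal point* is a random unit vector $\mathbf z$ close to $\mathbf x/\|\mathbf x\|$. For a small $\delta>0$, we assume
$$\big\|\mathbf z-\mathbf x/\|\mathbf x\|\big\|\le\delta\zeta,\qquad\|\Sigma\|\le\delta,\qquad\zeta^2\le\delta\lambda. \tag{3}$$
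The second condition says that the effective rank is large. We call the traffic *noiseless* if $\mathbf z=\mathbf x/\|\mathbf x\|$.

The detector is GLOBAL, and each timestep brings $n$ fresh i.i.d. normal points. In this section the training set is counted as timestep $1$. An adversary with *ratio* $\nu$ adds points from timestep $2$ onward, at most $\nu nt$ in total by time $t$. It sees the whole past and the current batch, and it may save its budget for bursts.

For a standard Gaussian $g$, define
$$c_*=\max_{r>0}\frac{\mathbb E[g^2\,\mathbf 1\{|g|\le r\}]}{r}\approx0.371,$$
and let $r_*\approx2.14$ be a maximizer. The ratio is the average over $[0,r]$ of a multiple of $u^2e^{-u^2/2}$. That function is strictly increasing up to $u=\sqrt2$, so $r_*^2>2$. Put
$$f_*=\mathbb E\min\{g^2/r_*^2,1\}=c_*/r_*+\Pr(|g|>r_*). \tag{4}$$

Write $q_U(\mathbf y)=a(\mathbf y,U)^2/\zeta^2$ and $F(U)=\mathbb E\min\{q_U(\mathbf z),1\}$. In this section, $o(1)$ denotes a quantity bounded by a function of $\delta$ alone that tends to zero with $\delta$.

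**Lemma 12.** *If $F(U)\le f_*+\sqrt\delta$, then*
$$\mathrm{dist}(U,U_*)\le\Big(\frac1{r_*}+o(1)\Big)\frac{\zeta}{\sqrt\lambda},\qquad \Pr\big(q_U(\mathbf z)>1-\delta^{1/4}\big)\le\Pr(|g|>r_*)+o(1).$$

*Proof.* Write $Q=\|(I-P_U)\mathbf x\|^2/\zeta^2=\sigma^2\sum_ip_ig_i^2$, where $p_i\geq0$ and $\sum_ip_i=1$. Since $\mathrm{Var}\|\mathbf x\|^2\le2\delta$, we have $\|\mathbf x\|=1+o(1)$ with probability $1-o(1)$. By (3), $|\sqrt{q_U(\mathbf z)}-\sqrt Q/\|\mathbf x\||\le\delta$. Consequently,
$$\mathbb E\min\{Q,1\}\le f_*+o(1),\qquad\Pr(q_U>1-\delta^{1/4})\le\Pr(Q>1-o(1))+o(1).$$
By concavity, $\mathbb E\min\{\sigma^2g^2,1\}\le\mathbb E\min\{Q,1\}$. The left side is continuous and strictly increasing in $\sigma$, so $\sigma\le1/r_*+o(1)$.

The first bound now follows from $\sigma^2\zeta^2=\mathrm{tr}((I-P_U)\Sigma)\ge\lambda\,\mathrm{dist}(U,U_*)^2$. The second follows from Theorem 2, applied at $u=r_*^2-o(1)>2$. □

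**Sampling Errors.** Let $\widehat{\Pr}_t$ and $\widehat F_t$ be the empirical versions of $\Pr$ and $F$ over the first $nt$ normal points, accepted or not. Let $D_{t+1}$ be the mean of $\min\{q_{U_t},1\}$ over the normal points of batch $t+1$, minus $F(U_t)$. Put $\eta=\delta\nu$, and let $\mathcal E$ be the event that both of the following hold:

- $|\widehat{\Pr}_t(q_U>u)-\Pr(q_U>u)|\le\eta$ for all $t$, $U$ and $u$. By integration, this implies $|\widehat F_t-F|\le\eta$.
- $|\sum_{s=2}^tD_s/s|\le\eta$ for all $t$.

Sets defined by one quadratic inequality form a VC class, so the uniform strong law of large numbers applies to the first condition. The sums in the second condition form a martingale with variance at most $1/n$, so Doob's inequality applies. Hence $\Pr(\mathcal E)\to1$ as $n\to\infty$, uniformly over adversaries.

**The Potential.** Charge each accepted point $q_{U_t}(\mathbf y)$, and charge each rejected normal point $1$. Add the unspent budget, which is $\nu nt$ minus the number of accepted adversarial points. Call the total $nt\,\Phi_t$.

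Each normal point is charged at least $\min\{q_{U_t},1\}$. Let $nt\,S_t$ be the total surplus over these amounts, and let $nt\,L_t$ be the total charge of the accepted adversarial points. Then $S_t,L_t\ge0$ and
$$\Phi_t\ge\widehat F_t(U_t)+S_t+L_t. \tag{5}$$

**Lemma 13.** $\displaystyle\Phi_{t+1}-\Phi_t\le\frac{\nu+F(U_t)-\Phi_t+D_{t+1}}{t+1}.$

*Proof.* The subspace $U_{t+1}$ minimizes the total charge of the accepted points, so we may evaluate the new total at $U_t$ instead. Each new normal point then adds exactly $\min\{q_{U_t},1\}$. Each new accepted adversarial point adds $q_{U_t}-1\le0$. The budget grows by $\nu n$. Thus $(t+1)\Phi_{t+1}\le t\Phi_t+F(U_t)+D_{t+1}+\nu$. □

The main step is to show that the drift in Lemma 13 is nonpositive just below the level $f_*$, whatever the adversary has done before.

**Lemma 14.** *Let $\nu=(c_*-\epsilon)\sqrt\lambda$ with $0<\epsilon<c_*$, and let $\delta$ be small enough in terms of $\epsilon$. On $\mathcal E$, if $f_*-4\nu\le\Phi_t\le f_*$, then $F(U_t)\le\Phi_t-\nu$.*

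*Proof.* Suppose not, and write $q=q_{U_t}$. By (5),
$$f_*-5\nu\le F(U_t)\le f_*+\eta,\qquad S_t+L_t\le\nu+\eta.$$
Since $\eta\le\nu\le\sqrt\delta$, Lemma 12 applies. In particular, $d=\mathrm{dist}(U_t,U_*)=o(1)$ by (3).

Let $nt\,H$ be the total charge of the accepted normal points, and put $h=\delta^{1/4}$. A rejected normal point with $q\le1-h$ has surplus at least $h$. Such points therefore make up a fraction at most $S_t/h=o(1)$ of all normal points. By Lemma 12 and (4),
$$H\ge\widehat F_t(U_t)-\widehat{\Pr}_t(q>1-h)-S_t/h\ge c_*/r_*-o(1). \tag{6}$$

Let $P$ and $P_*$ be the projectors onto $U_t$ and $U_*$. Since $PA_t(I-P)=0$,
$$\sum_{\mathbf y\text{ accepted}}\langle(I-P)\mathbf y,\,P_*P\mathbf y\rangle=0. \tag{7}$$
For an adversarial point, the summand has absolute value at most $d\,a(\mathbf y,U_t)$. By Cauchy–Schwarz, these summands total at most $d\zeta\,nt\sqrt{\nu L_t}$ in absolute value.

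For a normal point $\mathbf z$ with residual $\mathbf r=(I-P)\mathbf z$, the summand equals
$$\|\mathbf r\|^2-\langle\mathbf r,(I-P_*)\mathbf z\rangle-\|P_*\mathbf r\|^2\ge(1-\delta-d^2)\|\mathbf r\|^2-\delta\zeta^2.$$
Here we used $\|(I-P_*)\mathbf z\|\le\delta\zeta$ and $\|P_*\mathbf r\|\le d\|\mathbf r\|$. Dividing (7) by $nt\zeta^2$ and applying Lemma 12 gives
$$(1-\delta-d^2)H-\delta\le\frac d\zeta\sqrt{\nu L_t}\le\Big(\frac1{r_*}+o(1)\Big)\frac{\nu}{\sqrt\lambda}=\frac{c_*-\epsilon}{r_*}+o(1).$$
For small $\delta$, this contradicts (6). □

For the matching attack, let $z_k$ be the coordinate of $\mathbf x/\|\mathbf x\|$ along the $k$th eigenvector of $\Sigma$. Define
$$\varphi(r)=\mathbb E[z_k^2\mathbf 1\{|z_k|\le r\}],\qquad\nu_0=\sup_{r>0}\varphi(r)/r.$$
The following proposition is proved in Appendix A.

**Proposition 15.** *Let the traffic be noiseless, with $k\ge2$, $\nu>\nu_0$ and $\mathbf v\perp U_*$. There are $C,\zeta_0>0$, depending only on $\Sigma$ and $\nu$, with the following property. For each $\zeta\le\zeta_0$, a nonadaptive adversary with ratio $\nu$ gets $\mathbf v$ accepted within $C/\zeta^2$ timesteps, with probability tending to $1$ as $n\to\infty$.*

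**Theorem 16.** *For every $\epsilon\in(0,c_*)$ there is $\delta>0$ such that, under (3), each of the following holds with probability tending to $1$ as $n\to\infty$.*

*(a) If $\nu\le(c_*-\epsilon)\sqrt\lambda$, then against any adversary, $\mathrm{dist}(U_t,U_*)\le\zeta/\sqrt\lambda$ for all $t$ simultaneously.*

*(b) If $\nu\ge(c_*+\epsilon)\sqrt\lambda$, the traffic is noiseless, and $\zeta\le\zeta_0(\Sigma,\nu)$, then a nonadaptive adversary gets any given $\mathbf v\perp U_*$ accepted within $C(\Sigma,\nu)/\zeta^2$ timesteps.*

*Proof.* (a) We may assume $\nu=(c_*-\epsilon)\sqrt\lambda$ and work on $\mathcal E$. Comparing $U_1$ with $U_*$ gives $\Phi_1\le\delta^2+\nu<f_*-4\nu$.

Suppose that $\Phi$ first exceeds $f_*$ at time $t''$. Let $t'<t''$ be the last time at which it is below $f_*-4\nu$, and sum Lemma 13 from $t'$ to $t''-1$. The first drift term is at most $\nu+\eta$ by (5). The other drift terms are nonpositive by Lemma 14. The martingale terms total at most $2\eta$. Thus $\Phi_{t''}<f_*-3\nu+3\eta\le f_*$, a contradiction.

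Hence $F(U_t)\le f_*+\eta$ for all $t$, and Lemma 12 gives the claim.

(b) By Proposition 15, it suffices to show $\nu_0\le(c_*+o(1))\sqrt\lambda$. Write $|z_k|=\sqrt\lambda\,w$, where $w=|g|/\|\mathbf x\|$ and $g=x_k/\sqrt\lambda$. Then
$$\nu_0/\sqrt\lambda=\sup_r\mathbb E[w^2\mathbf 1\{w\le r\}]/r.$$
The event $|\|\mathbf x\|-1|\le\delta^{1/4}$ contributes at most $(1+o(1))c_*$. Its complement has probability $o(1)$, and it contributes at most $o(1)\sqrt{\mathbb Ew^2}$ by Cauchy–Schwarz.

Finally, $\|\mathbf x\|^{-2}$ is decreasing in $g^2$, so the two are negatively correlated. Therefore
$$\mathbb Ew^2\le\mathbb E\|\mathbf x\|^{-2}=\int_0^\infty\prod_i(1+2s\lambda_i(\Sigma))^{-1/2}ds\le\int_0^\infty(1+2s\delta)^{-1/(2\delta)}ds=\frac1{1-2\delta}.\qquad\square$$

**Remark.** Without the filter, an adversary succeeds by submitting $\mathbf v$ itself at a ratio of about $\lambda$. The filter raises the required ratio to $c_*\sqrt\lambda\le c_*/\sqrt k$, and lowering $\zeta$ does not raise it further.

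The order $\zeta^{-2}$ in (b) is optimal by (2) and Claim 3. The constant $C$ is necessarily large when $\nu$ is small. On $\mathcal E$, Lemma 13 gives $\Phi_t\le\Phi_1+(\nu+\eta)\ln t+2\eta$, so crossing the level $f_*$ takes $e^{\Omega(1/\nu)}$ timesteps.

## 6 Conclusion

Retraining only on accepted points gives a rank-one subspace detector the same exponential protection as a centroid. At every higher rank the cost of poisoning is quadratic in $1/\zeta$, and monitoring the normalized eigengap restores the exponential bound. With normal traffic present, the filter tolerates poisoning up to a sharp ratio proportional to $\sqrt\lambda$.

The sharp ratio is proved for the exact detector, large batches and normalized Gaussian traffic, and its attack side assumes noiseless data. It remains open to determine the ratio when the noise in normal points is comparable to $\zeta$.

## A The Attack above the Critical Ratio

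We prove Proposition 15 with a planar attack (Section 4.3), taking $\mathbf e_1,\dots,\mathbf e_k$ to be the eigenvectors of $\Sigma$. The carrier cycles through $\mathbf e_1,\dots,\mathbf e_{k-1}$ from one timestep to the next.

Fix $\chi<1$ with $\chi\nu>\nu_0$, and put $\xi=\chi\zeta$. We choose a constant $R\ge5$ large in terms of $\Sigma$ and $\nu$, and then take $\zeta$ small. Asymptotic notation here refers to $\zeta\to0$.

The coordinate $x_k$ has a bounded density and is independent of the other coordinates. Hence $\Pr(|z_k|\le r)\le C_0r$ for some $C_0=C_0(\Sigma)$, and so $\varphi(r)\le C_0r^3$.

**Mean Dynamics.** We first replace each normal batch by its expectation, with mass $1$, and give the adversary's pair total mass $\nu$. Suppose $U_t=K\oplus\mathrm{span}(e^{i\theta_t})$, which we verify below. A normal point is then accepted exactly when $|z_k|\sin\theta_t\le\zeta$. The symmetry $z_k\mapsto-z_k$ preserves the block structure, and
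$$Z_{t+1}=Z_t+\varphi(\zeta/\sin\theta_t)+\nu\omega_t^2,\qquad Z_1=\mathbb Ez_k^2 .$$
Write $Z=X+iY$. The attack has three phases.

**Phase 1: Overcoming the Largest Pull.** While $\theta_t<R\zeta$, take $\omega_t=e^{i(\theta_t+\arcsin\xi)}$, which has score $\xi$. The real part of $Z_{t+1}e^{-2i\theta_t}$ is at least $\nu/2$. Since $\varphi(\zeta/\sin\theta)\sin\theta\le\nu_0\zeta$, its imaginary part satisfies
$$2\nu\xi\sqrt{1-\xi^2}-\varphi(\zeta/\sin\theta_t)\sin2\theta_t\in[c\zeta,\,2\nu\zeta]$$
for a constant $c>0$. Also $|Z_t|\le(1+\nu)t$. Therefore
$$\frac{c\zeta}{2(1+\nu)(t+1)}\le\theta_{t+1}-\theta_t\le2\zeta.$$
The harmonic series diverges, so the phase ends after $O(1)$ steps. At that point $R\zeta\le\theta\le(R+2)\zeta$, and $X$ has a value $X_0$ with $\nu/4\le X_0=O(1)$.

**Phase 2: Rotating while $X$ Stays Bounded.** Let $\rho=Y/(2\zeta X_0)$. Initially $R\le\rho=O(1)$. While $\rho<R\zeta^{-2/3}$, take $\omega=\rho^{-3/2}+i\xi$. Each step increases $\rho$ by
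$$\Delta\rho=\chi\nu\rho^{-3/2}/X_0\le1.$$
So the phase lasts between $\Omega(\zeta^{-2/3})$ and $O(\zeta^{-5/3})$ steps.

We claim that $X\in[X_0/2,2X_0]$ throughout. While this holds, $\tan2\theta=Y/X\in[\zeta\rho,4\zeta\rho]$, and so $\sin\theta\in[\zeta\rho/3,2\zeta\rho]$. The score of the pair is then
$$|\xi\cos\theta-\rho^{-3/2}\sin\theta|\le\max\{\xi,2\zeta/\sqrt R\}<\zeta.$$
Each step changes $X$ by an amount between $-\nu\xi^2$ and $(27C_0+\nu)\rho^{-3}$. The decreases total $O(\zeta^{1/3})$. For the increases,
$$\sum\rho^{-3}=\frac{X_0}{\chi\nu}\sum\rho^{-3/2}\Delta\rho\le\frac{2X_0}{\chi\nu\sqrt{R-1}},$$
so they total at most $X_0$ when $R$ is large. This proves the claim by induction. The phase ends with $\sin\theta\ge R\zeta^{1/3}/3$ and $0<Y=O(\zeta^{1/3})$.

**Phase 3: Adding Weight to the Target.** While $\cos\theta>\xi$, take $\omega=i\xi/\cos\theta$, which has score $\xi$. For large $R$,
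$$\varphi(\zeta/\sin\theta)\le27C_0\zeta^2/R^3\le\nu\xi^2/2.$$
Thus $Y$ stays fixed, and each step decreases $X$ by at least $\nu\xi^2/(2\cos^2\theta)$. In particular $\theta$ increases, so the bound on $\varphi$ persists.

After $O(\zeta^{-2})$ steps we have $X\le-Y$. When $-2^{j+1}Y<X\le-2^jY$ with $j\geq0$, we have $\cos\theta\le2^{-j-1}$. This range is therefore left within $1+2^{-j}Y/(\nu\xi^2)$ steps. Summing over $j\le\log_2(1/\xi)$ shows that the phase lasts $O(\zeta^{-2})$ steps. It ends with $a(\mathbf v,U_t)=\cos\theta\le\xi<\zeta$.

**The Form of the Subspace.** We have $Z\ne0$ throughout. The smaller eigenvalue of $M$ starts at $0$ and grows by at most $(1+\nu)\zeta^2$ per step. It is therefore $o(1)$ in Phases 1 and 2, and $O(1)$ in Phase 3.

The block on $K$ is positive definite from the start, with a bound independent of $\zeta$. Each step of Phase 2 adds at least $\nu/2$ to the weight of its carrier. By the end of that phase, the least eigenvalue on $K$ is $\Omega(\zeta^{-2/3})$. So, by induction, $K\oplus\mathrm{span}(e^{i\theta_t})$ is the top-$k$ eigenspace at every step, with a positive gap.

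**Finite Batches.** For fixed $\zeta$, we have constructed a finite list of pairs that does not depend on the samples. The adversary submits $\lfloor\nu n/2\rfloor$ copies of each pair at its timestep.

In the mean dynamics, all gaps are positive, and the scores of the submitted points are strictly below $\zeta$. A normal point has score exactly $\zeta$ with probability zero. The top-$k$ eigenspace is continuous wherever the gap is positive. Induction on $t$ and the law of large numbers now show that $A_t/n$ converges in probability to the mean matrix at each of these finitely many timesteps.

The final score of $\mathbf v$ is strictly below $\zeta$ in the mean dynamics. Hence $\mathbf v$ is accepted with probability tending to $1$. □
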